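\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\B{\mathbf{B}}
\def\K{\mathbf{K}}
\def\C{\mathbf{C}}
\def\P{\mathrm{P}}
\def\L{\mathrm{L}}
\def\SP{\mathrm{S}}
\def\cone{\mathcal{C}}
\def\vol{\operatorname{vol}}
\def\sinc{\operatorname{sinc}}

\title{Sharp rates for product-based linear programming bounds on the volume
of semi-algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\K$ be a compact basic semi-algebraic set with nonempty interior, lying
in the interior of a box. Henrion, Lasserre and Savorgnan bound its volume by
a hierarchy of linear programs built from products of $O(d)$ constraints.
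Under their assumptions on the description of $\K$, we prove that the error
has exact order $d^{-1/2}$. We then split the box according to the signs of
the defining polynomials. If zero is a regular value of each of them, the
error of the resulting linear programs drops to $O(\log d/d)$. This is
optimal: for no such $\K$ does any fixed choice of semi-algebraic cells and
of factors give an error $o(\log d/d)$. For one regular constraint $g\geq0$,
scaled so that $|g|\leq1$ on the box, the error of the split hierarchy is
asymptotic to $\log d/d$ times the integral of $1/\|\nabla g\|$ over
$\partial\K$.
\end{abstract}

\begin{keywords}
Volume; moment problem; linear programming; Bernstein polynomials;
one-sided approximation
\end{keywords}

\begin{AMS}
14P10, 90C05, 41A29, 30D15
\end{AMS}

\section{Introduction}
The volume of a compact set
\begin{equation}\label{setk}
\K=\{x\in\R^n:\ g_j(x)\geq0,\ j=1,\ldots,m\}
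\end{equation}
inside a box $\B$ is at most $\int_\B h\,dx$ whenever the polynomial $h$ is
nonnegative on $\B$ and at least $1$ on $\K$. Henrion, Lasserre and Savorgnan
\cite{hls} obtain two convergent hierarchies by certifying these inequalities
in two ways. Sums of squares lead to semidefinite programming (SDP), and
nonnegative combinations of products of the constraints lead to linear
programming (LP). They suggest the second for larger problems, but give no
rate for either. Here we find the rate of the LP hierarchy, and determine how
far it can be improved while keeping certificates of this kind.\\

\noindent
{\bf Background.} Quantitative work has concentrated on the SDP hierarchy.
Korda and Henrion \cite{kh} proved the bound $O(1/\log\log d)$ at order $d$,
and Schlosser, Tacchi and Lazarev \cite{stl} the bound
$O(d^{-1/(6n\mathcal L)})$, where $\mathcal L\geq1$ is a Lojasiewicz
exponent. On an interval, the Chebyshev--Markov--Stieltjes theory \cite{krein}
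shows that the best polynomial majorants have error of order $1/d$, and the
SDP attains this order. Adding Stokes identities changes the problem and
accelerates convergence \cite{tlh}. With such identities, Henrion and Lasserre
\cite{hl} obtain algebraic and even geometric rates for sublevel sets of
quasi-homogeneous polynomials.

LP certificates go back to Krivine \cite{krivine} and Handelman
\cite{handelman}. For polynomial optimization, their weakness relative to sums
of squares is discussed by Lasserre \cite{lasserre}, and degree bounds are
given in e.g. \cite{dkl,hvz}. The volume problem differs in that the polynomial
to be certified changes with $d$ and tends to a discontinuous function. We know
of no earlier rate for the LP volume hierarchy.\\

\noindent
{\bf Contribution.} Throughout, $\K$ has nonempty interior and lies in the
interior of $\B$. All rates are for fixed $\K$ as $d\to\infty$.

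(a) For every description of $\K$ allowed in \cite{hls}, however singular, the
error of the LP hierarchy lies between $c/\sqrt d$ and $C/\sqrt d$
(Theorem \ref{th-original}).

(b) One may try to do better by cutting $\B$ into finitely many semi-algebraic
cells, and by choosing on each cell any finite set of nonnegative polynomials
as factors. We call the result a {\it product scheme}. Every product scheme has
error at least $c\log d/d$ (Theorem \ref{th-barrier}). So none of them reaches
the order $1/d$, even for an interval.

(c) This lower bound is attained. If zero is a regular value of each $g_j$ on
$\B$, as for every polytope, it suffices to cut $\B$ according to the signs of
the $g_j$. If moreover $m=1$ and $|g_1|\leq1$ on $\B$, the error is
\[
(1+o(1))\,\frac{\log d}{d}\int_{\partial\K}\frac{dS}{\|\nabla g_1\|}
\]
(Theorem \ref{th-split}).

Splitting a measure between a set and its complement is standard in moment
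problems, see e.g. \cite{bp}. What is new is its effect on the LP rate.
Bernstein polynomials of degree $d$ resolve the scale $d^{-1/2}$ inside an
interval and the scale $1/d$ at its ends, see e.g. \cite{hnp}. Splitting puts
the jump at an endpoint. However, one and the same polynomial must then have
nonnegative coefficients on both sides of the jump. This restricts its growth
in the complex plane, and the restriction costs exactly one logarithm. Our
construction uses Beurling's majorant \cite{vaaler} and a multiplier in the
tradition of Ingham \cite{ingham} and Beurling and Malliavin \cite{bm}.

\section{Notation, definitions and preliminary results}
After an affine change of variables, $\B=[0,1]^n$. The $g_j$ are nonzero
polynomials. Let $I_\K$ and $I_+$ be the indicator functions of $\K$ and of
$[0,\infty)$, and put
\[
\sigma_d:=\frac{\log d}{d},\qquad \sinc z:=\frac{\sin z}{z}.
\]
The letters $c,C$ denote positive constants independent of $d$. In statements
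on functions of one complex variable we write $z=x+iy$ and $r=|z|$. Such a
function is called real if it is real on $\R$. We will use the bounds
\begin{equation}\label{sinc}
|\sinc z|\leq\min\Big\{e^{|y|},\ e^{y^2},\ \frac{2e^{|y|}}{1+r}\Big\}.
\end{equation}

\noindent
{\bf Bernstein coefficients.} The Bernstein coefficients of degree $d$ of a
univariate polynomial $f$ with $\deg f\leq d$ are the numbers $c_j$ such that
\[
f(t)=\sum_{j=0}^dc_j\binom dj t^j(1-t)^{d-j}.
\]
In $n$ variables we use the tensor product basis. The integral of a polynomial
over $\B$ is the average of its Bernstein coefficients.

\subsection{Linear programs built from products}
For a finite set $F\subset\R[x]$, let $\cone_d(F)$ be the convex cone generated
by the products of at most $d$ elements of $F$. Repetitions and the empty
product are allowed.

A {\it product scheme} for $\K$ consists of finitely many closed semi-algebraic
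cells $\C_i\subseteq\B$, each with a label $e_i\in\{0,1\}$ and a finite set
$F_i$ of nonzero polynomials that are nonnegative on $\C_i$. The cells with
label $1$ must cover $\K$, and those with label $0$ must cover
$\B\setminus\K$. These data do not depend on $d$. The LP of order $d$ is
\begin{equation}\label{primal}
\P_d:\quad\max\Big\{\sum_ie_i\Lambda_i(1):\quad
\sum_i\Lambda_i=\int_\B(\cdot)\,dx,\quad
\Lambda_i\geq0\mbox{ on }\cone_d(F_i)\Big\}.
\end{equation}
Its unknowns are linear functionals $\Lambda_i$ on the finite-dimensional span
of the cones. It is feasible and bounded, so LP duality gives
\begin{equation}\label{dual}
\max\P_d=\min\Big\{\int_\B h\,dx:\quad
h-e_i\in\cone_d(F_i)\mbox{ for all }i\Big\}.
\end{equation}
Every $h$ feasible in (\ref{dual}) satisfies $h\geq I_\K$ on $\B$.

\subsection{Bernstein coefficients and complex growth}
The first lemma is an instance of the saddle point method.

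\begin{lem}\label{lem-coef}
Let $0<\kappa<1$, and let $d\geq2/(1-\kappa)$ and $1\leq N\leq\kappa d$ be
integers. Let $w(r)=(1+r/\sigma)^{-p}$ with $\sigma\geq1/N$ and $0<p\leq3$.
Let $F$ be a real entire function with
\begin{equation}\label{growth}
|F(z)|\leq C_1w(r)(1+r-x)^N\quad(r\leq2),\qquad
|F(z)|\leq C_1e^{N/4}\quad(r\leq8).
\end{equation}
Let $f$ be its Taylor polynomial of degree $N$ at $0$, let $(c_j)$ be the
Bernstein coefficients of degree $d$ of $f$, and put $s=j/d$. Then, with $C$
depending only on $\kappa$ and $C_1$:

{\rm (a)} $|F-f|\leq C_1e^{-N}$ for $r\leq2$, and $|c_j|\leq Cw(s)$.

{\rm (b)} If $|F|\leq C_2w(s)$ on the disc $|z-s|\leq\rho$, where $C_2\geq1$
and $0<\rho\leq1$, then
\[
|c_j-f(s)|\leq CC_2\,w(s)\,\rho^{-1}\sqrt{s/d}.
\]
\end{lem}
\begin{proof}
Cauchy's estimates on $r=8$ give
$|F-f|\leq C_1(e^{1/4}/4)^N\leq C_1e^{-N}$ for $r\leq2$. For $r\geq2$, the
maximum principle gives $|f(z)|\leq2C_1e^{N/4}(r/2)^N$, while
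$|z|+|1-z|\geq3(r/2)$. Since $w(2)\geq(1+2N)^{-3}$ and
$1+r-x\leq|z|+|1-z|$, we obtain
\begin{equation}\label{global}
|f(z)|\leq Cw(\min\{r,2\})\,(|z|+|1-z|)^N\qquad\mbox{for all }z.
\end{equation}

If $j\in\{0,d\}$ then $c_j=f(s)$ and we are done. Otherwise put $v=ds(1-s)$,
$\omega=1-s+se^{i\theta}$ and $\zeta=se^{i\theta}/\omega$. Expanding
$\omega^df(\zeta)$ in powers of $e^{i\theta}$ shows that
\begin{equation}\label{cauchy}
(c_j-f(s))\binom djs^j(1-s)^{d-j}
=\frac1{2\pi}\int_{-\pi}^{\pi}(f(\zeta)-f(s))\,\omega^de^{-ij\theta}\,d\theta.
\end{equation}
By Stirling's formula, $\binom djs^j(1-s)^{d-j}\geq c/\sqrt v$. From
$|\omega|^2=1-2s(1-s)(1-\cos\theta)$ we get
$|\omega|^{d-N-1}\leq e^{-cv\theta^2}$. Moreover $|\zeta|\geq s$ and
$|\zeta|+|1-\zeta|=1/|\omega|$, so (\ref{global}) gives
\begin{equation}\label{oncontour}
|f(\zeta)-f(s)|\leq Cw(s)|\omega|^{-N}.
\end{equation}
Inserting this in (\ref{cauchy}) proves (a).

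Under the hypothesis of (b), we have
\[
|f(\zeta)-f(s)|\leq CC_2w(s)|\omega|^{-N}|\zeta-s|/\rho.
\]
This follows from Schwarz's lemma if $|\zeta-s|\leq\rho$, and from
(\ref{oncontour}) otherwise. As $|\zeta-s|\leq s(1-s)|\theta|/|\omega|$,
formula (\ref{cauchy}) gives
$|c_j-f(s)|\leq CC_2w(s)s(1-s)/(\rho\sqrt v)$, which implies (b).
\end{proof}

\subsection{A multiplier}
The next lemma brings functions of exponential type $A/\sigma_d$, with
$A<\pi$, within the growth allowed by (\ref{growth}), on both sides of the
origin at once.

\begin{lem}\label{lem-mult}
Let $0<A<\pi$. There are $\kappa\in(1/2,1)$, a constant $C$ and, for all large
$d$, even real entire functions $\Pi_d$ such that:

{\rm (a)} $|\Pi_d(z)|\,e^{A|y|/\sigma_d}\leq e^{d|y|/100}$ for all $z$.

{\rm (b)} $|\Pi_d(z)|\,e^{A|y|/\sigma_d}\leq C(1+r-|x|)^{\kappa d}$ for
$r\leq2$.

{\rm (c)} $\Pi_d(\sigma_dz)\to1$ locally uniformly as $d\to\infty$.
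\end{lem}
\begin{proof}
Poisson's formula in the upper half-plane reads
\[
\log\frac{\sinh y}{y}=y+\frac y\pi\int_\R\frac{\log|\sinc u|}{u^2+y^2}\,du.
\]
Dividing by $y$ and letting $y\downarrow0$ gives
$-\int_0^\infty u^{-2}\log|\sinc u|\,du=\pi/2$. So there are $T>1$ and a smooth
$\psi\geq0$, compactly supported in $(1/T,T)$, with $|\sinc|<e^{-\psi}$ on the
support of $\psi$ and
\[
J:=\int_0^\infty\psi(u)u^{-2}\,du>A/2.
\]
For some $C_0$ we then have
\begin{equation}\label{psi}
|\sinc z|\leq\exp(-\psi(r)+C_0y^2)\qquad(r\leq T).
\end{equation}
Indeed, this holds by continuity when $r$ is in the support of $\psi$ and $|y|$
is small, and by (\ref{sinc}) otherwise.

Fix $\max\{1/2,A/(2J)\}<\kappa_0<\kappa<1$, and then $\eta>0$ so small that
\begin{equation}\label{eta}
\frac{A(1+\eta)^2}{2J}+2\eta\leq\kappa_0,\qquad
\min\{\kappa_0u,3\eta\}\leq\kappa\log(1+u)\quad(u\geq0).
\end{equation}
Let $R$ be large in terms of these constants, and let $d$ be large in terms of
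$R$. For $a\geq a_0:=1/(2T)$ put
\[
\nu(a):=\frac{Ad}{a\log^2(Ra)}.
\]
Define $a_k$ by $\nu(a_k)=k$ for $1\leq k\leq\nu(a_0)$, and set
$\Pi_d(z):=\prod_{k\geq1}\sinc(a_kz)$. All sums below are over these $k$.

Exactly $\lfloor\nu(a)\rfloor$ of the $a_k$ are at least $a$, and $\nu(d)<1$.
Hence, for $a_0\leq a\leq d$ and $L=\log(Ra)$,
\begin{align}
\frac A{\sigma_d}+\sum_{a_k\geq a}a_k
&\leq\frac A{\sigma_d}+a\nu(a)+\int_a^d\nu(b)\,db\nonumber\\
&=Ad\Big(\frac1{\log d}+\frac1{L^2}+\frac1L-\frac1{\log(Rd)}\Big)
\leq\frac{(1+\eta)Ad}{L}.\label{type}
\end{align}
Taking $a=a_0$ proves (a), and (a) implies (b) for $r\leq T/d$.

For $T/d\leq r\leq2$ take $a=T/r$. As $R$ is large,
\[
C_0\sum_{a_k<a}a_k^2\leq C_0a\sum_ka_k\leq\eta d/r.
\]
Integration by parts and the bound $-\nu'(b)\geq Ad/(bL)^2$ on $[a_0,a]$ give
\[
\sum_{a_k<a}\psi(a_kr)=\int_{a_0}^ar\psi'(br)\lfloor\nu(b)\rfloor\,db
\geq\frac{AJdr}{L^2}-\|\psi'\|_{L^1}.
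\]
Apply (\ref{sinc}) and (\ref{type}) to the factors with $a_k\geq a$, and
(\ref{psi}) to the others. The left side of (b) is then at most $Ce^{dE}$,
where
\[
E=\frac{(1+\eta)A|y|}{L}-\frac{AJr}{L^2}+\frac{\eta y^2}{r}.
\]
Maximizing over $1/L$ and using $y^2/r\leq2(r-|x|)$ gives
$E\leq\kappa_0(r-|x|)$. Also $E\leq3\eta$, because $L$ is large and $r\leq2$.
Now (b) follows from (\ref{eta}).

Finally, $a_1=O(d/\log^2d)$. Separating the $a_k$ at $\sqrt d$ and using
(\ref{type}), we find
\[
\sum_ka_k^2\leq d^{3/2}+Ca_1d/\log d=o(\sigma_d^{-2}),
\]
which proves (c).
\end{proof}

\section{Main results}

\subsection{The original hierarchy}
The LP of \cite[Section 3.4]{hls} is defined under the following hypothesis.

\begin{assumption}\label{ass}
One has $0\leq g_j\leq1$ on $\K$, and $1,g_1,\ldots,g_m$ generate the algebra
$\R[x]$.
\end{assumption}

In our coordinates it reads
\[
\L_d:\quad\left\{\begin{array}{lll}
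\max&\Lambda(1)\\
\mbox{s.t.}&\Lambda(x^\alpha(1-x)^\beta)\leq\int_\B x^\alpha(1-x)^\beta dx,
&|\alpha|,|\beta|\leq d,\\
&\Lambda(g^\alpha(1-g)^\beta)\geq0,&|\alpha|,|\beta|\leq d.
\end{array}\right.
\]
Its dual minimizes $\int_\B h\,dx$, where $h$ is a nonnegative combination of
the products in the first family and $h-1$ is one of those in the second.

\begin{thm}\label{th-original}
Let $\K\subset(0,1)^n$ have nonempty interior and let Assumption \ref{ass}
hold. Then for all large $d$,
\[
c\,d^{-1/2}\leq\max\L_d-\vol(\K)\leq C\,d^{-1/2}.
\]
\end{thm}
\begin{proof}
{\it Lower bound.} Choose $\eta>0$ with $\K\subset[2\eta,1-2\eta]^n$, and let
$h$ be dual feasible. Take a line parallel to the last axis that meets $\K$,
and let $t_0$ be the least last coordinate of a point of $\K$ on it. On this
line, $h$ is a nonnegative combination of polynomials $P(t)=t^a(1-t)^b$ with
$a,b\leq d$. On $[\eta,1-\eta]$ we have $(\log P)''\geq-2d/\eta^2$, so
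\[
P(t_0+t)+P(t_0-t)\geq2\sqrt{P(t_0+t)P(t_0-t)}\geq2P(t_0)e^{-dt^2/\eta^2}
\]
for $0\leq t\leq\eta$. Since $h(t_0)\geq1$, we get
$h(t_0+t)+h(t_0-t)\geq3/2$ for $0<t\leq\eta/(2\sqrt d)$. At most one of these
two points is in $\K$. Hence the nonnegative function $h-I_\K$ has integral at
least $\eta/(4\sqrt d)$ over the part of the line in $\B$. Integrate over the
projection of $\K$.

{\it Upper bound.} Put $G=\{g_j,1-g_j:j\leq m\}$. Krivine's theorem
\cite{krivine}, in the form stated in \cite[Section 2.1]{hls}, says that under
Assumption \ref{ass} every polynomial strictly positive on $\K$ lies in some
$\cone_q(G)$. Fix $q$ such that all $x_i$ and $1-x_i$ lie in $\cone_q(G)$. Put
\[
D=\max_j\deg g_j,\quad M=\lfloor(d-1)/(qn)\rfloor,\quad N=M-D,\quad
\delta=M^{-1/2}.
\]

For $g=g_j$ consider the nonzero vector
$v(x)=(\delta^{|\alpha|}\partial^\alpha g(x))_{|\alpha|\leq D}$. Let $R=\|v\|$,
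which is a rescaled form of H\"ormander's weight $\tilde g$, and let
$R^\circ=(R^2-g^2)^{1/2}$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on
$(-\infty,-1/2]$ and to $0$ on $[0,\infty)$, and put
\[
\phi:=4\chi(g/R)/R.
\]
Each $\delta\partial_iv$ is a fixed linear function of $v$, and $\phi$ is a
smooth function of $v$, homogeneous of degree $-1$. Therefore
$|\partial^\gamma\phi|\leq C_\gamma\delta^{-|\gamma|}/R$. For the same reason,
$v$ changes by $O(\delta)\|v\|$ over distances $O(1/M)$.

Let $p_j$ be the polynomial whose Bernstein coefficients, of degree $N$ in each
variable, are $b(l)=\phi(l/M)\geq0$. Let $T_j(k)$ be the Bernstein coefficients
of degree $M$ of $g_jp_j$. We claim that, with $x=k/M$,
\begin{equation}\label{symbol}
T_j(k)=g(x)\phi(x)+O\big(\delta+R^\circ(x)/R(x)\big).
\end{equation}

To see this, fix $k$ and call the variable $\xi$. Suppose that a polynomial has
coefficients $b$, of degree $N'$ in $\xi_i$. Put $u=l_i/(N'+1)$, and let
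$\nabla_i$ be the backward difference in $l_i$. Its products with $1$ and with
$\xi_i-x_i$ have coefficients of degree $N'+1$ given respectively by
\begin{equation}\label{steps}
b-u\nabla_ib\qquad\mbox{and}\qquad(u-x_i)b-(1-x_i)u\nabla_ib.
\end{equation}
Values of $b$ outside the index range enter with weight zero, so we may regard
$b$ as a smooth function of $l\in\R^n$. Say that such a function has size
$\varepsilon$ if its derivatives of each order $a\geq0$ are
$O(\varepsilon\delta^a)$ at bounded distance from $k$. Sizes multiply, and
$\nabla_i$ multiplies the size by $\delta$. For $N\leq N'<M$, the functions
$u$, $u-x_i$ and $\phi(l/M)$ have sizes $1$, $\delta$ and $1/R(x)$.

The coefficients of $(\xi-x)^\alpha p_j$ result from $nD$ operations
(\ref{steps}), of which $|\alpha|$ are of the second kind. So the coefficient
at $k$ is $O(\delta^{|\alpha|}/R(x))$, and for $\alpha=0$ it is
$\phi(x)+O(\delta/R(x))$. Taylor's expansion of $g$ at $x$ now gives
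(\ref{symbol}).

Let $h$ have Bernstein coefficients $h_k=\max\{0,1+\sum_jT_j(k)\}$ of degree
$M$. Then $h$, the $p_j$, and $h-1-\sum_jg_jp_j$ all have nonnegative Bernstein
coefficients. Thus $h-1\in\cone_{qnM+1}(G)$, and $h$ is dual feasible. By
(\ref{symbol}), $h_k\leq C$ for all $k$.

Fix a small $\varepsilon_0>0$, and call $k$ good if
$R^\circ\leq\varepsilon_0R$ at $k/M$ for every $g_j$. In that case each $g_j$
has constant sign within distance $O(1/M)$ of $k/M$. If this sign is positive
then $T_j(k)=0$. If it is negative then $g\phi\leq-2$ at $k/M$, and
(\ref{symbol}) gives $T_j(k)\leq-1$. The cubes $Q_k=(k+[0,1]^n)/(M+1)$ tile
$\B$, and $k/M\in Q_k$. So for good $k$ we have $I_\K\equiv h_k$ on $Q_k$.
Since $\int_\B h\,dx=\sum_kh_k\vol(Q_k)$, it remains to show that the other
cubes have total volume $O(\delta)$.

On such a cube, $R^\circ\geq\varepsilon_0R/2$ for some $g=g_j$. At each of its
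points, therefore, $\delta^{|\alpha|}|\partial^\alpha g|\geq cR\geq c|g|$ for
some $\alpha\neq0$, where $0<c\leq1$. Pass from $g$ to $\partial^\alpha g$ one
derivative at a time. At some step we meet a nonzero polynomial
$f=\partial^\gamma g$ and an index $i$ with $\delta|\partial_if|\geq c|f|$ at
that point. On almost every line parallel to the $i$th axis, $f$ has at most
$D$ complex roots, and this inequality confines the point to within distance
$D\delta/c$ of one of them. Fubini's theorem gives the bound $O(\delta)$.
\end{proof}

\subsection{A lower bound for all product schemes}
The lower bound above uses that the factors $x_i$ and $1-x_i$ stay positive
across $\partial\K$. The next lemma allows factors that vanish there.

\begin{lem}\label{lem-barrier}
Fix $r_0,\lambda,D>0$, and let $h\in\R[t]$ have degree at most $Dd$. Suppose
that $h(t)-1$ and $h(-t)$ are both finite sums of real polynomials $t^jU(t)$,
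where $U(0)>0$, $U$ has no zero in the disc $r\leq r_0$, and
$|(zU'/U)'|\leq\lambda d$ on this disc. Then, uniformly in $h$,
\[
\int_{-r_0}^{r_0}(h-I_+)\,dt\geq(1-o(1))\,\sigma_d/\lambda.
\]
\end{lem}
\begin{proof}
The hypothesis gives $h\geq I_+$ on $[-r_0,r_0]$. We may assume that the
integral is at most $1$. Then Nikolskii's inequality gives $h\leq M:=Cd^2$ on
this interval.

{\it Step 1: growth.} The function $zU'/U$ is real, so
\[
\big|\partial_\theta\log|U(re^{i\theta})|\big|
=|\mathrm{Im}(zU'/U)|\leq\lambda d|y|.
\]
Integrating along the circle gives $|z^jU(z)|\leq r^jU(r)e^{\lambda d(r-x)}$.
Sum over the terms of $h(t)-1$ if $x\geq0$, and over those of $h(-t)$ if
$x\leq0$. We obtain
\begin{equation}\label{obstacle}
u(z):=\frac{\log(|h(z)|/M)}{\lambda d}\leq r-|x|\qquad(r\leq r_0).
\end{equation}

{\it Step 2: a harmonic majorant.} Fix $\varepsilon>0$. For $z=re^{i\theta}$
with $0<\theta<\pi$ and $r<1$, put $L=\log(1/r)$ and
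$\ell=\log(i/z)=L+i(\pi/2-\theta)$. The functions
\[
V_1=\mathrm{Im}\,\frac z\ell
=r\,\frac{L\sin\theta-(\pi/2-\theta)\cos\theta}{|\ell|^2},
\qquad V_2=\mathrm{Im}\,\frac z{\ell^{3/2}}
\]
are harmonic and invariant under $\theta\mapsto\pi-\theta$. For a small
$r_1<r_0$ let $\Omega=\{0<r<r_1,\ L\sin\theta>\pi\}$. On
$\overline\Omega\setminus\{0\}$ we have
\[
\frac{\pi r}{2|\ell|^2}\leq V_1\leq\frac yL,\qquad
0<V_2\leq\frac y{L^{3/2}}.
\]
For the second pair of inequalities, note that if $\theta\leq\pi/2$ then
$0\leq\frac32\arg\ell\leq3\pi/(4L)\leq3\theta/4$.

Where $L\sin\theta=\pi$, we have
\[
r-|x|=\frac{\pi^2r}{L^2(1+|\cos\theta|)}\leq(1+\varepsilon)\pi V_1,
\]
provided $r_1$ is small enough. On the arc $r=r_1$ of $\partial\Omega$ we have
$r\leq CV_2$ for some $C$. By (\ref{obstacle}), the subharmonic function $u$ is
at most $(1+\varepsilon)\pi V_1+CV_2$ on $\partial\Omega$, and hence on
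$\Omega$. Where $L\sin\theta\leq\pi$, (\ref{obstacle}) directly gives
$u\leq y\sin\theta\leq\pi y/L$. As $h$ is real, we conclude that
\[
u(z)\leq\big((1+\varepsilon)\pi+CL^{-1/2}\big)|y|/L\qquad(0<r<r_1).
\]
In particular, for large $d$,
\begin{equation}\label{localtype}
|h(z)|\leq Me^{\tau|y|}\quad\mbox{for }r\leq\frac{3\log^4d}{d},
\qquad\mbox{where }\tau:=\frac{(1+2\varepsilon)\pi\lambda}{\sigma_d}.
\end{equation}

{\it Step 3: quadrature.} Put $\Delta=2\pi/((1+\varepsilon)\tau)$,
$\rho=\log^3d/d$ and $G(z)=e^{-z^2/\rho^2}$. Choose
$X\in[\rho\log d,2\rho\log d]$ with $X/\Delta\in\mathbb Z+\frac12$. Let $\Gamma$
be the boundary of the rectangle $|x|\leq X$, $|y|\leq\rho$. On $\Gamma$ we have
$|\cot(\pi z/\Delta)+i\,\mathrm{sgn}\,y|\leq Ce^{-2\pi|y|/\Delta}$, so the
residue theorem gives
\[
\Big|\Delta\sum_{|k\Delta|<X}(hG)(k\Delta)-\int_{-X}^XhG\,dt\Big|
\leq C\int_\Gamma|hG|\,e^{-2\pi|y|/\Delta}\,|dz|.
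\]
By (\ref{localtype}), the last integrand is at most
$M\exp(1-\varepsilon\tau|y|-x^2/\rho^2)$, which is $O(e^{-c\log^2d})$ on
$\Gamma$. The same estimate holds with $h$ replaced by $1$. Since
$h\geq I_+$, $G$ is even and $0<G\leq G(0)=1$ on $\R$,
\begin{align*}
\int_{-r_0}^{r_0}(h-I_+)\,dt
&\geq\int_{-X}^XhG\,dt-\int_0^XG\,dt\\
&\geq\Delta\sum_{0\leq k\Delta<X}G(k\Delta)
-\frac\Delta2\sum_{|k\Delta|<X}G(k\Delta)-O(d^{-2})
=\frac\Delta2-O(d^{-2}).
\end{align*}
Here $\Delta/2=\sigma_d/(\lambda(1+\varepsilon)(1+2\varepsilon))$, and
$\varepsilon$ was arbitrary.
\end{proof}

\begin{thm}\label{th-barrier}
Let $\K\subset(0,1)^n$ have nonempty interior. For every product scheme for
$\K$ there is $c>0$ such that, for all large $d$,
\[
\max\P_d-\vol(\K)\geq c\,\frac{\log d}{d}.
\]
\end{thm}
\begin{proof}
Let $Q$ be the product of all elements of the $F_i$ and of finitely many nonzero
polynomials whose signs define $\K$ and the cells. Write $x=(x',t)$. For almost
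every $x'$, the polynomial $Q(x',\cdot)$ is nonzero. So there are $r_0>0$ and a
set $E$ of positive measure, contained in the projection of the interior of
$\K$, such that for $x'\in E$ this polynomial is nonzero and its distinct
complex roots are at least $2r_0$ apart. (If $n=1$ there is just one line to
consider.) We may take $r_0<\mathrm{dist}(\K,\partial\B)$.

Fix $x'\in E$. The fiber of $\K$ has a component that is an interval of
positive length. Its left endpoint is a root of $Q(x',\cdot)$, and we translate
it to $t=0$. All factors of $Q$ have constant sign on $(0,r_0]$ and on
$[-r_0,0)$. Hence the first interval lies in $\K$ and in one cell with label
$1$. The second lies in $\B\setminus\K$ and in one cell with label $0$.

Let $h$ be feasible in (\ref{dual}), and let $D$ bound the degrees in the
$F_i$. On our line, $h(t)-1$ and $h(-t)$ are sums of terms $t^jU(t)$, where
$U(0)>0$ and $U$ has at most $Dd$ roots $\zeta$, all with $|\zeta|\geq2r_0$.
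For $r\leq r_0$,
\[
|(zU'/U)'|=\Big|\sum_\zeta\frac{\zeta}{(z-\zeta)^2}\Big|\leq\frac{2Dd}{r_0}.
\]
By Lemma \ref{lem-barrier}, the integral of $h-I_\K$ over $[-r_0,r_0]$ is at
least $c\sigma_d$, uniformly in $x'\in E$. Integrate over $E$ and use
$h\geq I_\K$ on $\B$.
\end{proof}

\begin{rem}
The same bound on $\int_\B(h-I_\K)\,dx$ holds if each product in (\ref{dual})
may be multiplied by an arbitrary polynomial $q$ that is nonnegative on the cell
and has degree at most a fixed $D_0$. This covers sums of squares of bounded
degree, as used in \cite{bsos}. Indeed, on a line, $|q(z)|$ is at most
$Cd^{D_0}$ times the maximum of $q$ on $[(1-1/d)r,r]$, and $t^jU(t)$ varies by
a bounded factor on that interval. By Nikolskii's inequality, each term is
therefore bounded at $z$ by $Cd^{D_0+2}e^{\lambda d(r-x)}$ times its integral
over $[0,r_0]$. So (\ref{obstacle}) holds with $M=Cd^{D_0+2}$, and Steps 2 and
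3 are unchanged.
\end{rem}

\subsection{A majorant with nonnegative coefficients on both sides}
We now construct polynomials that match Lemma \ref{lem-barrier}. Write
\[
w_d(t):=(1+|t|/\sigma_d)^{-3/2}.
\]
The following polynomial will serve to correct small negative coefficients.

\begin{lem}\label{lem-W}
For all large $d$ there is an even polynomial $W$ whose Bernstein coefficients
of degree $d$ satisfy $c_j\geq w_d(j/d)$, and such that $W\leq Cw_d$ on
$[-1,1]$. The constant $C$ is absolute.
\end{lem}
\begin{proof}
Apply Lemma \ref{lem-mult} with $A=1$, and put
$k_M(z)=(\Pi_M(z)\sinc(z/\sigma_M))^2$. There is a power of two $M_0\geq4$ such
that the following holds for $M\geq M_0$. The function $k_M$ is even,
nonnegative on $\R$, and at least $1/2$ on $[0,\sigma_M]$. Moreover
$|k_M(z)|\leq e^{M|y|/50}$ for all $z$, and
\[
|k_M(z)|\leq C(1+r/\sigma_M)^{-2}(1+r-|x|)^{2M}\qquad(r\leq2).
\]
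For a large power of two $N$, put
\[
F=\sigma_N^{3/2}\Big(1+\sum_M\sigma_M^{-3/2}k_M\Big),
\]
where $M$ runs over the powers of two in $[M_0,N/2]$. We have
$4/3\leq\sigma_M/\sigma_{2M}\leq2$. Summing separately over $\sigma_M\geq r$
and $\sigma_M<r$, we see that $F$ satisfies (\ref{growth}) with $w=w_N$ and an
absolute constant $C_1$. Also $F\geq cw_N$ on $[0,1]$. To see this at $t$, keep
only the term with the largest $M$ such that $\sigma_M\geq t$, or the constant
term if there is no such $M$.

For $s\in[0,1]$, take $\rho=\frac12\sqrt{s/N}$ if $s\geq1/N$, and $\rho=1/N$
otherwise. On the disc $|z-s|\leq\rho$ we have $r-x\leq4/N$ and
$w_N(r)\leq8w_N(s)$. So for $d\geq2N$, Lemma \ref{lem-coef} shows that the
Taylor polynomial $f$ of $F$ has coefficients with
\[
|c_j-F(j/d)|\leq C\sqrt{N/d}\;w_N(j/d)+Ce^{-N}.
\]
Choose $N\in(c_0d/2,c_0d]$ with $c_0$ a small absolute constant. Then
$c_j\geq cw_N(j/d)$, $f\leq Cw_N$ on $[-1,1]$, and $cw_d\leq w_N\leq Cw_d$.
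Take for $W$ a constant multiple of $f$.
\end{proof}

\begin{prop}\label{prop-H}
For all large $d$ there is a polynomial $H_d$ such that $H_d(t)-1$ and
$H_d(-t)$ both belong to $\cone_d(\{t,1-t\})$, and
\[
0\leq H_d-I_+\leq Cw_d\ \mbox{ on }[-1,1],\qquad
\int_{-1}^1(H_d-I_+)\,dt\leq(1+o(1))\,\sigma_d.
\]
\end{prop}
\begin{proof}
Fix $0<\varepsilon<1$, and put $\tau=\pi/(1+\varepsilon)$ and
$\sigma=\sigma_d$. Rescaling Beurling's function \cite{vaaler} gives a real
entire function $b$ of exponential type $\tau$ with
\begin{equation}\label{beurling}
0\leq b(u)-I_+(u)\leq\sinc^2(\tau u/2)\quad(u\in\R),\qquad
\int_\R(b-I_+)\,du=\frac\pi\tau=1+\varepsilon.
\end{equation}

{\it Step 1: faster decay.} For a small $\eta>0$ put $S(u)=\sinc^4(\eta u)$.
Then $|1-S(u)|\leq C\sqrt{\eta|u|}$ and $|S'(u)|\leq C\sqrt{\eta/|u|}$.
Integration by parts shows that, for $u\geq0$,
\[
\Big|\int_u^\infty b'S-(1-b(u))\Big|+\Big|\int_{-\infty}^{-u}b'S-b(-u)\Big|
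\leq C\sqrt\eta\,(1+u)^{-3/2}.
\]
Let $\varphi=b'S/\int_\R b'S$ and $\Phi(u)=\int_{-\infty}^u\varphi$. Fix $\eta$
so small that $A:=\tau+4\eta<\pi$ and
$|\Phi(u)-b(u)|\leq\varepsilon(1+|u|)^{-3/2}$ on $\R$. Since $b$ is bounded on
$\R$, Bernstein's inequality and the Phragm\'en--Lindel\"of principle give
$|b'(z)|\leq Ce^{\tau|y|}$. Hence
\[
|\varphi(z)|\leq C_\varepsilon(1+r)^{-4}e^{A|y|}.
\]

{\it Step 2: growth.} Take $\Pi_d$ and $\kappa$ from Lemma \ref{lem-mult} for
this $A$, put $N=\lceil\kappa d\rceil$, and define the entire function
\[
F(z)=\frac1Z\int_{-\infty}^{z/\sigma}\varphi(u)\Pi_d(\sigma u)\,du,
\qquad Z=\int_\R\varphi(u)\Pi_d(\sigma u)\,du.
\]
Since $|\Pi_d|\leq1$ on $\R$, Lemma \ref{lem-mult}(c) gives $Z\to1$ and
$F(\sigma z)\to\Phi(z)$ locally uniformly in the complex plane. With
$w(r)=(1+r/\sigma)^{-3}$, we also have $|F(t)-I_+(t)|\leq C_\varepsilon w(|t|)$
on $\R$. It follows that, for large $d$,
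\begin{equation}\label{Fb}
|F(t)-b(t/\sigma)|\leq2\varepsilon w_d(t)\qquad(t\in\R).
\end{equation}

Let $r\leq2$. Integrate $F'$ along the shorter circular arc to $z$, starting
from $r$ if $x\geq0$ and from $-r$ otherwise. Lemma \ref{lem-mult}(b) gives
\[
|F(z)-I_+(x)|\leq C_\varepsilon w(r)(1+r-|x|)^N.
\]
For $x\leq0$ and large $d$ we have $w(r)(1+r-x)^N\geq w(r)(1+r)^N\geq1$. So
both $F(z)-1$ and $F(-z)$ satisfy the first condition in (\ref{growth}). They
satisfy the second by Lemma \ref{lem-mult}(a), because $N\geq d/2$.

{\it Step 3: coefficients.} Let $f$ be the Taylor polynomial of degree $N$ of
$F$. Let $c_j^+$ and $c_j^-$ be the Bernstein coefficients of degree $d$ of
$f(t)-1$ and $f(-t)$. We apply Lemma \ref{lem-coef} with $(1+\kappa)/2$ in
place of $\kappa$, and claim that for large $d$ and all $s=j/d$,
\begin{equation}\label{cF}
|c_j^+-(F(s)-1)|\leq\varepsilon w_d(s),\qquad
|c_j^--F(-s)|\leq\varepsilon w_d(s).
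\end{equation}
By part (a) of that lemma, the left sides are at most $C_\varepsilon w(s)$.
This proves (\ref{cF}) for $s\geq T\sigma$, with $T$ a large constant depending
on $\varepsilon$. For $s\leq T\sigma$, the functions $F(\pm z)$ are bounded on
$|z-s|\leq\sigma$, uniformly in $d$. Part (b) with $\rho=\sigma$ then bounds the
left sides by $O((d\sigma)^{-1/2})=O((\log d)^{-1/2})$, which proves the claim.

By (\ref{beurling}), (\ref{Fb}) and (\ref{cF}), we have
$c_j^\pm\geq-3\varepsilon w_d(j/d)$. With $W$ from Lemma \ref{lem-W}, the
polynomial $H=f+3\varepsilon W$ therefore satisfies both cone conditions. On
$[-1,1]$, for large $d$,
\[
0\leq H(t)-I_+(t)\leq(b-I_+)(t/\sigma)+C\varepsilon w_d(t),
\]
where $C$ is absolute. Hence $H-I_+\leq Cw_d$, and the integral of $H-I_+$ is
at most $(1+C\varepsilon)\sigma$. Finally, let $\varepsilon$ tend to zero
sufficiently slowly with $d$.
\end{proof}

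\subsection{The split hierarchy}
Scale the $g_j$ so that $|g_j|\leq1$ on $\B$. For each sign vector
$s\in\{-1,1\}^m$ put
\[
\C_s=\{x\in\B:\ s_jg_j(x)\geq0,\ j\leq m\},\qquad
F_s=\{s_jg_j,\ 1-s_jg_j:\ j\leq m\}.
\]
Give the label $1$ to the cell $\C_{\mathbf 1}=\K$, where
$\mathbf 1=(1,\ldots,1)$, and the label $0$ to the others. Let $\SP_d$ be the LP
(\ref{primal}) of this product scheme. Assumption \ref{ass} is not needed here.

\begin{thm}\label{th-split}
Let $\K\subset(0,1)^n$ have nonempty interior. Assume that, for each $j$,
$|g_j|\leq1$ on $\B$ and $\nabla g_j\neq0$ on $\B\cap\{g_j=0\}$. Then:

{\rm (a)} For all large $d$,
\[
c\,\frac{\log d}{d}\leq\max\SP_d-\vol(\K)\leq C\,\frac{\log d}{d}.
\]
Moreover, every feasible point of $\SP_d$ satisfies
$|\Lambda_{\mathbf 1}(1)-\vol(\K)|\leq C\log d/d$.

{\rm (b)} If $m=1$, then
\[
\lim_{d\to\infty}\frac{d}{\log d}\big(\max\SP_d-\vol(\K)\big)
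=\int_{\partial\K}\frac{dS}{\|\nabla g_1\|},
\]
where $dS$ is surface measure (counting measure if $n=1$).
\end{thm}
\begin{proof}
(a) The lower bound is Theorem \ref{th-barrier}. Put $d'=\lfloor d/m\rfloor$
and $h_s=\prod_jH_{d'}(s_jg_j)$. By Proposition \ref{prop-H}, each factor of
$h_s$ belongs to $\cone_{d'}(F_{s'})$ for every sign vector $s'$, and also to
$1+\cone_{d'}(F_s)$. Hence $h_s\in\cone_d(F_{s'})$ for every $s'$, and
$h_s-1\in\cone_d(F_s)$. The factors are uniformly bounded on $\B$, so every
feasible point satisfies
\[
\Lambda_s(1)\leq\sum_{s'}\Lambda_{s'}(h_s)=\int_\B h_s\,dx
\leq\vol(\C_s)+C\sum_j\int_\B w_{d'}(g_j)\,dx.
\]
The gradient condition gives $\vol\{x\in\B:|g_j(x)|\leq t\}\leq Ct$ for all
$t>0$. Summing over dyadic values of $t$ shows that the last integrals are
$O(\sigma_d)$. Thus $\Lambda_s(1)\leq\vol(\C_s)+C\sigma_d$ for every $s$. Since
$\sum_s\Lambda_s(1)=1=\sum_s\vol(\C_s)$, the two-sided estimate follows.

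(b) Write $g=g_1$. By the coarea formula, the image under $g$ of Lebesgue
measure on $\B$ has a continuous positive density $\varrho$ on some interval
$[-r_0,r_0]$ with $r_0<1$, and $\varrho(0)$ is the integral in the statement.
The polynomial $H_d(g)$ is feasible in (\ref{dual}), so
\[
\max\SP_d-\vol(\K)\leq(1+o(1))\,\sigma_d\max_{[-r_0,r_0]}\varrho
+C(\sigma_d/r_0)^{3/2}.
\]
Conversely, $g$ is not constant, so every feasible $h$ equals $H(g)$, where
$H(t)-1$ and $H(-t)$ belong to $\cone_d(\{t,1-t\})$. For $U(z)=(1-z)^k$ we have
$(zU'/U)'=-k/(1-z)^2$. Hence Lemma \ref{lem-barrier} applies with
$\lambda=(1-r_0)^{-2}$, and
\[
\max\SP_d-\vol(\K)\geq(1-o(1))(1-r_0)^2\,\sigma_d\min_{[-r_0,r_0]}\varrho.
\]
Divide by $\sigma_d$, let $d\to\infty$, and then let $r_0\to0$.
\end{proof}

\section{Examples and discussion}

\subsection{An interval}
The first example of \cite{hls} is $\K=[0,\frac12]$ inside $[-1,1]$. We keep
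these coordinates and measure errors in units of length. For any description
satisfying Assumption \ref{ass}, the error of $\L_d$ has exact order
$d^{-1/2}$. Now take $g(x)=\frac23x(\frac12-x)$. Then $|g|\leq1$ on $[-1,1]$,
and $|g'|=\frac13$ at both ends of $\K$. The error of $\SP_d$ is therefore
asymptotic to $6\log d/d$. The SDP hierarchy has error of order $1/d$ here. So
the gap between the SDP and the best product scheme is exactly of order
$\log d$.

\subsection{A ball}
Let $\K$ be the ball of radius $a<\frac12$ about the center $x_0$ of $[0,1]^n$,
and take $g=\frac4n(a^2-\|x-x_0\|^2)$. For fixed $n$ and $a$, Theorem
\ref{th-split}(b) gives
\[
\frac{\max\SP_d}{\vol(\K)}-1\sim\frac{n^2}{8a^2}\,\frac{\log d}{d}.
\]
Whenever $m=1$, the program $\SP_d$ can be written with $d+1$ unknowns and
$2(d+1)$ inequalities, one for each Bernstein basis polynomial on each side.
Its data are the integrals $\int_\B g^k\,dx$ for $k\leq d$, as in the
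pushforward methods of \cite{push,hl}.

\subsection{Singular boundaries}
The defining polynomials of the bean and the folium in \cite{hls} are singular
at the origin. Enlarge the box so that it contains these sets in its interior,
rescale it to $[0,1]^2$, and add the redundant constraints $x_i\geq0$. After
scaling the defining polynomial, Theorems \ref{th-original} and
\ref{th-barrier} apply. Theorem \ref{th-split} does not, and we do not know the
best rate of a product scheme for these two sets.

\section{Concluding remarks}
For regular constraints, the slow convergence of the LP hierarchy comes from
certifying $h\geq0$ on the whole box at once. Separate certificates on the two
sides of each constraint reduce the order needed for accuracy $\varepsilon$ from
$\Theta(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$, and
no product scheme needs less. The price is one block of unknowns for each of the
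$2^m$ sign vectors. Our lower bound concerns cells and factors that are fixed as
$d$ grows. It does not cover subdivisions that are refined with $d$, or programs
with Stokes identities. All results refer to exact optimal values, and the
numerical conditioning of $\SP_d$ remains to be studied.

\end{document}
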